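# Hamiltonicity and Zig-Zag Numberlink on Polyominoes: A Line-Deletion Theorem and Algorithms for the Corner Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A polyomino described by the binary coordinates of its $n$ corners can have exponentially many cells. We prove that any run of identical rows or columns can be shortened, two lines at a time, to length $O(n)$ without affecting Hamiltonicity. The polyomino may have any shape and any number of holes. Consequently, Hamiltonicity of solid polyominoes is decidable in time polynomial in the corner representation, whereas the algorithm of Umans and Lenhart is polynomial in the area. For arbitrary polyominoes in this representation, the problem is in NP and has a kernel with $O(n^4)$ cells. The theorem extends to Zig-Zag Numberlink, where $k$ given pairs must be joined by disjoint paths covering all cells, with threshold $O(8^k(n+k))$. Both the linear dependence on $n$ and an exponential dependence on $k$ are necessary.

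## AI disclosure

This paper was written by Claude, an AI system. The proofs use no computer search and have not been machine-checked.

## 1 Introduction

In Zig-Zag Numberlink we are given a board of cells and $k$ pairs of endpoints $s_i,t_i$. A solution consists of vertex-disjoint paths $s_i\to t_i$ that cover the board. For $k=1$ this is the Hamiltonian path problem. We let $k=0$ stand for the Hamiltonian cycle problem.

Itai, Papadimitriou and Szwarcfiter [7] solved the case $k=1$ on rectangles, and Zzyzek [14] recently solved the case $k=2$. The second result rests on a reduction: two lines can be deleted from any long run of endpoint-free lines. It is remarked in [14] that the reduction does not carry over to general grid graphs.

We show that it does, once the required length of the run is allowed to grow with the number of corners. A *gap* is a maximal run of identical consecutive rows, or columns, containing no endpoint.

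**Theorem 1 (Main theorem).** *There is an absolute constant $c$ with the following property. Let $I$ be an instance with $k\ge0$ pairs on a board with $n$ corners. Obtain $I'$ by deleting an even number of lines from a gap, leaving at least*
$$g=c\,8^k(n+k)$$
*of them. Then $I$ is solvable if and only if $I'$ is.*

The standard encoding of a polygon is its *corner representation*, which lists the corners in binary. In this encoding the algorithm of Umans and Lenhart [13] for solid boards takes exponential time. Even membership in NP is not evident, since a Hamiltonian cycle may be too long to write down. Theorem 1 removes both difficulties.

**Theorem 2.** *Let instances be given in the corner representation.*

1. *Every instance can be reduced in polynomial time to an equivalent one, with the same $n$ and $k$, inside a square of side $O(8^k(n+k)^2)$.*
2. *The Hamiltonian cycle problem on solid boards is in P.*
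3. *For every fixed $k\ge0$, the problem on arbitrary boards is in NP and has a kernel with $O(n^4)$ cells.*

**Theorem 3 (Lower bounds).** *For infinitely many $n$, some solid Hamiltonian board with $n$ corners has a gap of $n/4-1$ lines from which two cannot be deleted without destroying Hamiltonicity. For every $k\ge4$, some solvable instance with $k$ pairs on a rectangle has a gap of $2^{k-2}-1$ lines from which two cannot be deleted without destroying solvability.*

**Contributions.**

- A rewiring of an arbitrary solution, after which it crosses each end of a chosen corridor in all but $O(n+k)$ columns, however wide the corridor is (Section 5).
- A construction that fills a corridor using a number of rows independent of its width (Section 6).
- The line-deletion theorem and its algorithmic consequences (Section 7).
- Lower bounds in both parameters (Section 8).

## 2 Definitions

**Boards and corners.** A *cell* is a point $(y,x)\in\mathbb Z^2$, in row $y$ and column $x$. Cells at distance one are joined by an edge. A *board* is a finite connected set of cells, viewed as a plane graph. It is *solid* if every bounded face is a unit square. A $2\times2$ block counts as one *corner* if it contains one or three cells of the board, and as two corners if it contains exactly two diagonal cells. The $2k$ endpoints are distinct. We assume $k\ge1$ until Section 7.

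**Corridors.** In a gap of at least four rows, each maximal interval of occupied columns forms a rectangle, called a *corridor*. Its first and last rows are its *rim*. The other $h$ rows are its *interior*, and $h$ is its *height*. We number its columns $1,\dots,W$.

To *resize* a corridor is to change $h$ by an even number. Resizing only some corridors of a gap need not give a grid graph. It does give a bipartite plane graph, drawn by stretching those corridors. In Sections 5 and 7.1 we also call these graphs boards.

**Words.** We identify colour $i$ with the *letter* $a_i$ of the group
$$\Gamma=\langle a_1,\dots,a_k\mid a_1^2=\dots=a_k^2=1\rangle .$$
Each element has a unique *reduced* word, with no two consecutive letters equal. The length of this word is the *length* of the element. The Cayley graph of $\Gamma$ is a tree. The *value* of a word is its product in $\Gamma$, and its *depth* is the largest length of the value of a prefix. A word has value $1$ exactly when its positions have a non-crossing perfect matching that pairs equal letters.

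**Switches.** The *required degree* of a cell is one for an endpoint and two otherwise. A colouring of an edge set is *consistent* if edges sharing a cell have the same colour and the edges at $s_i,t_i$ have colour $i$.

A *switch* is a unit square of which exactly two opposite edges are used. To *flip* it is to use the other two instead. Our edge sets come with a family of pairwise edge-disjoint *marked* switches. The *closure* is obtained by adding all edges of the marked switches.

**Lemma 4 (Merging).** *Suppose a consistently coloured edge set has all the required degrees, and every component of its closure contains an endpoint. Then the instance is solvable.*

*Proof.* The set consists of paths $s_i\to t_i$ and some cycles. Given one of these cycles, some marked switch has one used edge on it and the other on a different component. Flipping this switch splices the cycle into that component. The pairing, the closure and the other switches are unchanged. Repeat until no cycle is left. ∎

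**Patterns and fillings.** A *pattern* records the vertical edges used between two rows of a corridor. Each column is either a *port*, carrying a colour, or a *blank*. The colours from left to right form the word of the pattern. We write $[A]$ for the value of the word of $A$, and call its depth the depth of $A$. The *charge* is
$$q(A)=\sum_{x\text{ blank}}(-1)^x .$$

A *filling* from $A$ to $B$ of height $h$ is a consistently coloured edge set on an $h\times W$ rectangle, entered from above according to $A$ and left below according to $B$, in which every cell has degree two.

The horizontal edges divide each row into *segments*, and each segment has two vertical edges, at its ends. It is a *cap* if both go up and a *cup* if both go down. A segment with one edge up and one down is *straight* if it has one cell and a *step* if it has two. Thus a step exchanges a blank with a neighbouring port.

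**Lemma 5.** *A filling from $A$ to $B$ of height $h$ satisfies $[A]=[B]$ and $q(B)=(-1)^hq(A)$.*

*Proof.* It suffices to take $h=1$. Each segment contributes the same value to both words. Next, sum the degrees with signs $(-1)^x$. Horizontal edges cancel, so the signed counts of the upper and lower ports add up to $2\sum_x(-1)^x$. This says that $q(A)+q(B)=0$. ∎

## 3 Related work

**Hamiltonicity of grid graphs.** The Hamiltonian path and cycle problems are NP-complete for grid graphs listed cell by cell [7]. Theorem 2 therefore makes them NP-complete in the corner representation too. Umans and Lenhart [13] proved that the existence of a Hamiltonian cycle in a solid grid graph is decidable in time polynomial in the number of cells. We use this for Theorem 2(2).

Explicit criteria have been developed one shape at a time, for example for L-shaped and C-shaped boards [8, 9]. Chen and Xu [5] survey this work and study rectangles with a staircase hole. Theorem 1 reduces every class with boundedly many corners and pairs to a finite table.

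**Numberlink.** Adcock et al. [2] proved NP-completeness on rectangles for unbounded $k$, and asked about the dependence on $k$. Theorem 2(1) gives fixed-parameter tractability in $n+k$ on all boards. The closest earlier form of Theorem 1 is the reduction in [14], which treats $n=4$ and $k=2$ with small explicit thresholds and a computer-verified catalogue.

**The corner representation.** El-Khechen et al. [6] placed the packing of $2\times2$ squares in NP in this representation. Aamand et al. [1] gave polynomial algorithms for square tiling and domino packing. Their domino algorithm also shortens long corridors, and Theorem 2(2) is a Hamiltonian counterpart of it. The additional difficulty here is to preserve connectivity and the pairing. We know of no earlier proof of Theorem 2(2) or 2(3).

**Borrowed techniques.** Merging cycles by flips is standard [13]. Group-valued labels on plane graphs appear in tiling theory [12] and in Schrijver's work on disjoint paths [11], where labels are changed by a function on the faces as in Lemma 6. The reflection in Lemma 8 is due to Schaefer and Štefankovič [10]; see also [3]. We add a parity condition that makes it compatible with covering. The exponential lower bound adapts the doubling construction of Adler and Krause [4].

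## 4 Overview of the approach

We erase a solution inside one corridor and rebuild it at a different height. The patterns at the two ends of the corridor may be too irregular for this, so the solution must first be changed elsewhere on the board. There are three steps.

1. *Few blanks.* Irregularities at the rim are the ends of threads that run through the board. Threads can be erased whenever they bound a region free of certain obstacles, which occur only at corners and endpoints. Only $O(n+k)$ blanks survive.
2. *Small depth.* The pieces of the solution outside the corridor are reassigned to the $k$ paths so that both patterns have depth at most $8^k$.
3. *Filling.* Apart from one periodic exception, compatible patterns with at most $K$ blanks and depth at most $D$ can be joined in $O(DK)$ rows.

These steps may create cycles, which Lemma 4 removes at the end.

## 5 Simplifying the exterior

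Fix a solution $S$ and a corridor of height $h$. An *exterior* is a consistently coloured edge set with marked switches that gives each cell outside the interior its required degree and has no edge within the interior. Its edges between rim and interior form an upper pattern $A$ and a lower pattern $B$. We also require the following.

- **(E1)** $[A]=[B]$ and $q(B)=(-1)^hq(A)$.
- **(E2)** In the closure, every cell outside the interior is joined to an endpoint or a port, and some port is joined to an endpoint.

Erasing the interior edges of $S$ gives an exterior, by Lemma 5.

### 5.1 Relabelling

Let $M$ be a multigraph drawn on the sphere, with a special node $Q$ drawn as a disc. We call its edges *links*. Each link $e$ has a label $\lambda(e)$, which is a letter or $1$. A node is *balanced* if the product of the labels around it is $1$.

Fix some *arcs*, meaning paths from $Q$ back to $Q$ that are disjoint outside $Q$ and have all labels equal to $1$. They cut the outside of $Q$ into open discs, called *regions*. The regions form a tree, with one edge for each arc.

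**Lemma 6 (Shift).** *Let $Z$ be a union of pairwise non-adjacent regions, and suppose every node in $Z$ is balanced. There is a new labelling with these properties.*

1. *Every link on an arc bordering $Z$ gets a letter.*
2. *A link inside $Z$ gets a letter if it had one, and gets $1$ otherwise.*
3. *All other labels are unchanged.*
4. *Balanced nodes remain balanced, and the length of each partial product around $Q$ changes by at most two.*

*Proof.* Choose a base face in each region of $Z$. For a face $U$ in that region, let $\tau(U)$ be the product of the labels crossed by a curve from the base face to $U$ within the region. This is well defined because the region is a disc whose nodes are balanced.

Let $f(U)$ be the last letter of the reduced word of $\tau(U)$, or $a_1$ if $\tau(U)=1$. Put $f(U)=1$ for faces outside $Z$. For a link $e$ between faces $U$ and $U'$, set
$$\lambda'(e)=f(U)\,\lambda(e)\,f(U').$$
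Properties 1 and 3 are immediate. Suppose $e$ lies inside $Z$. If $\lambda(e)=1$, then $f(U)=f(U')$ and $\lambda'(e)=1$. If $\lambda(e)$ is a letter $a$, then $\tau(U')=\tau(U)a$, and the longer of these two reduced words ends in $a$. So one of $f(U),f(U')$ equals $a$, and $\lambda'(e)$ equals the other. In every case $\lambda'(e)$ is independent of the order of $U$ and $U'$.

In a product of consecutive labels around a node, the intermediate factors $f(U)$ cancel. This gives property 4. ∎

### 5.2 Few blanks

Put $r=n+4k$.

**Lemma 7.** *There is an exterior whose two patterns have at most $6r$ blanks in total.*

*Proof.* **Tiles.** Call the block $\{y,y+1\}\times\{x,x+1\}$ *dark* if $x+y$ is even. A *tile* is a nonempty intersection of a dark block with the board. Every cell lies in exactly two tiles and every edge in exactly one.

A tile is *regular* if it has no endpoint and is a full square or a domino, meaning two adjacent cells. Any other tile lies at a corner or contains an endpoint, so at most $r$ tiles are irregular. The tiles between consecutive rows of a corridor are regular, and their arrangement has vertical period two. Resized boards therefore inherit tiles with the same properties.

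Call the tiles between consecutive rows of our corridor *inner*, and all others *outer*. Draw each tile as a node and each cell as a link joining its two tiles. This is a plane drawing. Replace all inner tiles by one node $Q$, and call the result $M$. The links at $Q$ are the rim cells. Their cyclic order is the first row from left to right, followed by the last row from right to left.

**Outlines.** Consider a consistently coloured set $F$ of edges in outer tiles that gives every cell outside the corridor its required degree. Call a cell *taut* if it has exactly one edge in each of its outer tiles, and *slack* otherwise. Label the taut links of $M$ by their colours and the slack ones by $1$. Mark every tile that is a switch.

Let $F_0$ be the restriction of $S$ to the outer tiles. Call $F$ an *outline* if

- (a) $Q$ is balanced and no tile has four used edges;
- (b) the closure of $F$ contains $F_0$;
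- (c) each rim cell has degree one or has the same degree as in $F_0$.

The set $F_0$ is an outline, because the pieces of $S$ in the inner tiles match the taut rim cells without crossings. Choose an outline $F$ with the fewest slack cells.

In a regular tile, the used edges form paths whose ends are exactly the taut cells. Such a tile is therefore empty, or carries one path, or is a switch. In each case its node is balanced.

Split the node of every empty regular square into two nodes, one for its upper domino and one for its lower domino. Now every regular node has zero or two slack links. The slack links thus decompose into *threads*, which pass through regular nodes and can end only at $Q$ or at irregular tiles. Take as arcs the threads with both ends at $Q$.

**There are fewer than $r$ arcs.** Otherwise there are more than $r$ regions, and one of them, $Z$, contains no irregular tile. Apply Lemma 6 to $Z$. No label at an irregular tile changes, and all regular nodes remain balanced. We realize the new labels at each regular node as follows.

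- A domino with no letters stays empty. If it has two letters, they are equal, and we use its edge in that colour.
- A square with four letters reads $aabb$ or $abba$, where possibly $a=b$. We use two opposite edges that join equal letters.
- Any other square has two letters. It does not lie on an arc bordering $Z$, since all links at such a node now carry letters. Its two letters are equal and sit on the same cells as before. We keep its path and recolour it.

A cell with a letter now has one edge of that colour in each of its outer tiles. Every other cell keeps its edges. So the degrees are correct, the colouring is consistent, and (a) and (c) hold. A tile whose edge set changed was either empty before or is a switch now. The closure can therefore only grow, which gives (b).

We have obtained an outline in which the cells on the arcs bordering $Z$ have become taut and no cell has become slack. This contradicts the choice of $F$.

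At most $4r$ threads end at irregular tiles. Hence at most $2r+4r=6r$ rim cells are slack.

**Completing the rim.** A rim cell $v$ *needs* $2-\deg_F(v)$ more edges. Consider an inner tile meeting the rim. If none of its rim cells needs two edges, give each cell that needs one its vertical edge into the interior.

If some rim cell needs two, then by (c) it also had two edges of $S$ in this tile. The tile is therefore a square whose other rim cell had an edge of $S$ in it. By (c), that cell still needs at least one edge. Use the horizontal edge between the two cells, and give a vertical edge to each of them that needs two.

In both cases the tile creates no more blanks than it has slack rim cells. The colouring extends to the new edges. The word of the ports differs from that of the taut rim cells only by inserted pairs $aa$, so $[A]=[B]$ by (a).

To check the charge, give the two classes of the bipartition signs $\pm1$, and sum the signed degrees of the cells outside the interior. Only the ports contribute. The signed count of rim cells at ports is therefore the same as for $S$, and so is the signed count at blanks. The latter is $\pm\bigl(q(A)-(-1)^hq(B)\bigr)$, which vanishes for $S$. This proves (E1).

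For (E2), start at any cell outside the interior. Follow $S$ until an endpoint is reached or the next edge lies in an inner tile. By (b), this walk lies in the closure. In the second case it stops at a rim cell that needs an edge, by (c), and we have joined every such cell to a port. Applying the same argument from an endpoint of a path that enters the interior joins that endpoint to a port. ∎

### 5.3 Small depth

**Lemma 8.** *Every exterior can be recoloured to give an exterior whose patterns have depth at most $8^k$.*

*Proof.* Regard the interior as a disc. Read the ports around it from a base point at the upper left, first those of $A$ from left to right and then those of $B$ from right to left. This word has value $1$. It suffices to keep its value and bound its depth, because every prefix of $A$ or $B$ has the value of a prefix of this word.

Call a port *anchored* if its path in the exterior leads to an endpoint. Each colour has zero or two anchored ports. The other ports are paired by disjoint paths outside the disc, which we call *outer chords*. We may recolour these freely. If no port is anchored, give them all colour $a_1$. So assume some port is anchored.

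A *routing* is a system of disjoint curves, made of outer chords and of *inner chords* joining ports inside the disc, such that

- it consists of paths joining the anchored ports of equal colour, and possibly closed curves;
- any two anchored ports are separated by an even number of unused outer chords.

A non-crossing matching of equal letters gives a routing that uses every outer chord. Choose a routing with the fewest used outer chords and, subject to that, the fewest closed curves.

This routing has no closed curve. Otherwise some face inside the disc would be bounded both by a chord of a closed curve and by a chord of a path. Reconnecting these two chords within the face would absorb the closed curve.

**Nesting.** We claim that fewer than $2^{3k-1}$ inner chords separate the base point from any other boundary point. Suppose not, and draw a curve $\gamma$ between the two points that crosses exactly the separating chords, once each.

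Fix an anchored port $p$. For an outer chord $e$, let $\operatorname{sep}(e)\in\mathbb Z_2^{2k-1}$ record which of the other anchored ports it separates from $p$. Orient the paths. Give an inner chord on path $i$ a *signature* in $\mathbb Z_2^k\times\mathbb Z_2^{2k-1}$. Its first part is the $i$th unit vector. Its second part is the sum of $\operatorname{sep}(e)$ over the outer chords that precede it on the path.

By the pigeonhole principle on partial sums, some nonempty block of consecutive chords along $\gamma$ has total signature zero. Thicken that part of $\gamma$ to a thin rectangle $\Omega$. Let $*$ be the reflection of $\Omega$ that exchanges the two ends of each crossing.

Each path crosses $\Omega$ an even number of times. Pair its first crossing with its second, its third with its fourth, and so on. In each pair, the path crosses from a point $x$ to $x^*$, follows a piece $\pi$ outside $\Omega$ to a point $y$, and crosses to $y^*$. The pieces $\pi$ are disjoint, so the pairs $\{x^*,y\}$ are non-crossing on the boundary of $\Omega$. So are their mirror images $\{x,y^*\}$. Erase all the crossings and all the pieces $\pi$, and join each $x$ to its $y^*$ by disjoint curves in $\Omega$.

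The same anchored ports are still joined. The sum of $\operatorname{sep}$ over the erased outer chords is the second part of the total signature, which is zero. So we again have a routing. Each $\pi$ contained an outer chord, since its two crossings lay on different inner chords. This contradicts minimality and proves the claim.

**Colouring the unused chords.** Label each used outer chord and each anchored port by the colour of its path. Label the unused outer chords by $1$. The product around the disc is $1$. By the claim, every partial product from the base point has length less than $2^{3k-1}$.

View the disc as a node $Q$, the outer chords as loops, and the paths from anchored ports to endpoints as pendant links. Take the unused chords as arcs, and split the tree of regions into its two bipartition classes. By the parity condition, all pendant links lie in one class. Let $Z$ be the union of the other class. Every arc borders $Z$, so Lemma 6 gives every outer chord a letter. The anchored ports keep their colours, the total product remains $1$, and the depth is at most $2^{3k-1}+1\le8^k$. ∎

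## 6 Filling a corridor

A pattern is *rigid* if ports and blanks alternate and the first or last column is blank. It is *tidy* if no two blanks are adjacent and the first and last columns are ports.

**Proposition 9.** *There is a constant $c_0$ with the following property. Let $D,K\ge1$, and let $A,B$ be non-rigid patterns of the same width, each with at most $K$ blanks and depth at most $D$. Suppose that*
$$[A]=[B],\qquad q(B)=(-1)^hq(A),\qquad h\ge c_0DK .$$
*Then there is a filling from $A$ to $B$ of height $h$ whose closure is connected.*

A filling *drains* if its closure joins every cell to a lower port. We transform $A$ into a standard pattern by stacking moves that drain. In describing a row, ports that are not mentioned go straight.

### 6.1 Moves

Unless stated otherwise, a new cup gets the last letter of the reduced word to its left, or $a_1$ if that word is empty. This preserves any positive bound on the depth.

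**Tidying.** A non-rigid pattern that is not tidy has a *centre*, by which we mean two adjacent ports or a maximal run of at least two blanks. Choose one.

Cover each maximal run of blanks left of the centre by cups of length two. If the run has odd length, let its last blank step right. Treat the runs on the right symmetrically. If the centre is a run of blanks, cover it by cups of length two and at most one cup of length three.

The steps use distinct ports. The new blanks are at the former positions of those ports and in the middle of the long cup. The result is tidy unless the centre consisted of two ports that both became blank. In that case, repeat with these two blanks as the centre. This takes at most two rows and does not increase the number of blanks.

**Idling.** Take a tidy pattern whose $j$th port is in column $u$. Let the blanks left of $u$ step left and those right of $u$ step right. In a second row, let them step back. This *idle* returns the same pattern.

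If port $j+1$ exists, the square in columns $u,u+1$ is a switch between the strands of ports $j$ and $j+1$ (Figure 1). We mark it. If the two strands have the same colour, flipping it joins the two upper ports to each other and the two lower ports to each other. The lower pair can then take any colour. So we can replace letters $aa$ at positions $j,j+1$ by any pair $bb$. The move drains whether or not we flip.

A *round* offers this choice at all odd $j$, or at all even $j$. At most $3K$ indices $j$ have port $j$ or $j+1$ next to a blank, and we use one idle for each. The other indices of the round involve disjoint pairs of adjacent straight strands and share a single idle. A round thus takes at most $6K+2$ rows.

```
|       |       |       |        |   |   |   |   |   |
o---o   o   o---o   o---o        o   o---o   o---o   o---o
    |   | * |       |            |     *       *         |
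o---o   o   o---o   o---o        o---o---o---o---o---o---o
|       |       |       |          *
                                 o---o---o---o---o---o---o
                                 |         *       *     |
                                 o---o   o---o   o---o   o
                                     |   |   |   |   |   |
```

*Figure 1. An idle (left) and a jump (right). Stars are marked switches.*

**Sorting.** A word is *sorted* if it is the reduced word of its value followed by pairs $a_1a_1$. We sort a tidy pattern of depth at most $D$ in $2D+2$ rounds.

The prefix values $p_0=1,p_1,\dots,p_m=\rho$ form a walk in the Cayley tree. Let $d_j\le2D$ be the distance from $p_j$ to $\rho$, and put $\ell=d_0$. Perform odd and even rounds alternately. Letters $j$ and $j+1$ are equal exactly when $p_{j-1}=p_{j+1}$. In that case replace $p_j$ by the neighbour of $p_{j-1}$ nearer to $\rho$, or by $\rho a_1$ if $p_{j-1}=\rho$.

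After a round, every index $0<j<m$ of its parity satisfies
$$d_j=\bigl|\max(d_{j-1},d_{j+1})-1\bigr| .$$
This also holds when $p_{j-1}\ne p_{j+1}$, because at most one neighbour of $p_j$ is nearer to $\rho$. By induction, the indices treated in round $s$ then satisfy
$$d_j\le\max(\ell-j,\;1,\;2D-s).$$
We also have $d_j\equiv\ell-j\pmod 2$. After $2D$ rounds, therefore, $p_\ell=p_{\ell+2}=\dots=\rho$. Two more rounds set the values between them to $\rho a_1$, and the word is sorted.

**Jumping.** Suppose a tidy pattern has a blank in column $v$ and ports of colour $a_1$ in columns $u,\dots,v-1$, where $v-u\ge2$ is even. The following four rows move the blank to column $u$ (Figure 1).

1. A straight at $u$, caps on $(u+1,u+2),\dots,(v-3,v-2)$, and a step on $(v-1,v)$.
2. One cap from $u$ to $v$.
3. One cup from $u$ to $v$.
4. A step on $(u,u+1)$, cups on $(u+2,u+3),\dots,(v-2,v-1)$, and a straight at $v$.

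All these segments have colour $a_1$. The other blanks step away from the block and back, twice. Mark the squares below the short caps, the squares above the short cups, and the square in columns $u,u+1$ between rows 2 and 3. These switches are edge-disjoint and connect the block, so the move drains. The word is unchanged.

**Parking.** In a tidy pattern, the *parked* blanks are the longest initial sequence of blanks that occupies columns $2,4,6,\dots$ or columns $3,5,7,\dots$. The sequence may be empty. While some blank is unparked, add two rows as follows.

In the first row, parked blanks step right and all others step left. The last parked blank and the first unparked one start at distance at least three, so these steps use distinct ports. If they started at distance exactly three, they are now adjacent, and the second row covers them by a cup. All other blanks step left in the second row.

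The result is tidy. Each surviving parked blank is back in place, and each other surviving blank has moved two columns left. If all blanks start in the first $X$ columns, then after at most $X$ rows all surviving blanks are parked.

### 6.2 Proof of Proposition 9

First tidy $A$. Next we bring its blanks into the first $O(DK)$ columns. If $W<(K+1)(2D+2)$, they are already there.

Otherwise there is a run of $2D+1$ consecutive ports. For $D$ rows, let all blanks step towards this run. The pattern stays tidy, and its first $D+1$ columns are now ports. Sort it. The reduced word has length at most $D$, so every port beyond column $D$ has colour $a_1$.

Now take the blanks from left to right. Jump the first to column $D+2$ or $D+3$, and each later one to a position two or three columns after its predecessor, unless it is already there. The parity of its column determines the choice. This takes at most $4K$ rows. The pattern is tidy, has depth at most $D+1$, and has all its blanks in the first $D+3K$ columns.

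In either case, park the blanks and then sort the word. We obtain a draining filling of height $h_A=O(DK)$ from $A$ to a tidy pattern $A'$ with parked blanks and a sorted word. Such a pattern is determined by its width, charge and value. Obtain $B'$ and $h_B$ from $B$ in the same way.

By Lemma 5,
$$[A']=[B'],\qquad q(B')=(-1)^{h-h_A-h_B}\,q(A').$$
If $h-h_A-h_B$ is even, then $A'=B'$. If it is odd, the charges are opposite. One row, in which all blanks step in the same direction, then turns $A'$ into $B'$.

Place the filling for $A$ at the top and the filling for $B$, upside down, at the bottom. Insert the extra row if needed. An even number of rows remains between them, and we fill these with idles. For large enough $c_0$ we can include an odd and an even round with no flips, whose marked switches connect all strands. Every cell above or below drains to these strands, so the closure is connected. ∎

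## 7 The algorithm

### 7.1 Reductions

**Lemma 10 (Resizing).** *If an instance is solvable, it remains solvable when a corridor is resized to any height $h'\ge c_0\,8^k(12r+1)$, where $r=n+4k$.*

*Proof.* Let $S$ be a solution. Suppose first that one of its two patterns is rigid. By symmetry, assume that it is the upper one and that its first column is blank. This blank lies in no cap and has no blank neighbour, so it must step right. The next blank then has no available port on its left and must also step right, and so on. The following pattern is the mirror arrangement, and the row after it restores the first pattern. So $S$ has period two in the interior, and every strand runs from top to bottom. Pairs of rows can then be inserted or deleted freely.

Otherwise we can choose an exterior with non-rigid patterns having at most $12r+1$ blanks each. If $W\le12r+1$, use the exterior of $S$. If $W\ge12r+2$, use Lemma 7, whose patterns have too few blanks to alternate. By Lemma 8 we may assume that both have depth at most $8^k$.

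Since $h'\equiv h\pmod2$, condition (E1) and Proposition 9 give a filling of height $h'$ with connected closure. Join it to the exterior. By (E2), every component of the combined closure contains an endpoint. Lemma 4 gives a solution. ∎

**Proof of Theorem 1.** By symmetry, assume the gap consists of rows. Let $k\ge1$, and choose $c$ so that $g-2$ is at least the bound in Lemma 10. Resize the corridors of the gap one at a time. This leads from $I$ to $I'$, and also from $I'$ to $I$, and each step preserves solvability.

For $k=0$, let $s$ be the leftmost cell of the top row. It has at most two neighbours. If it has no right neighbour, neither board is Hamiltonian. Otherwise call that neighbour $t$. Every Hamiltonian cycle uses the edge $st$, so one exists exactly when there is a Hamiltonian path from $s$ to $t$. Making $s$ and $t$ endpoints shortens the gap by at most one row. The case $k=1$ now applies, after enlarging $c$. ∎

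### 7.2 Pseudocode

**Algorithm 1 (Decision).** The input is an instance in the corner representation.

1. Sort the coordinates of the corners and endpoints, and list the gaps.
2. Shorten every gap longer than $g+1$ to length $g$ or $g+1$, keeping its parity, and update the coordinates.
3. List the cells of the reduced board.
4. If $k=0$ and the board is solid, run the algorithm of [13]. Otherwise use any exact algorithm.

### 7.3 Complexity

**Proof of Theorem 2.** Steps 1 and 2 take time polynomial in the input length, and they preserve the answer by Theorem 1. If two consecutive rows differ, there is a corner between them. Hence there are $O(n+k)$ row gaps, and at most $2k$ rows lie in no gap. The same holds for columns. The reduced board has sides $O((n+k)g)$, which proves part 1.

For fixed $k$, the reduced board has $O(n^4)$ cells. A solution on it is a certificate that can be checked in polynomial time. This proves part 3.

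By Euler's formula, a connected board is solid exactly when
$$\#\text{cells}-\#\text{edges}+\#\text{unit squares}=1 .$$
Shortening a gap preserves this quantity and connectivity. So a solid board reduces to a solid board with $O(n^4)$ cells, and [13] gives part 2. ∎

## 8 Lower bounds

We prove the two statements of Theorem 3.

**Dependence on the corners.** For $N\ge3$, take a rectangle with $4N-1$ columns and $2\ell$ rows. Add one row above it and one below it, each containing the columns not divisible by four. This board is solid, with $N$ teeth on each side and $n=8N-4$ corners.

The two end cells of each tooth have only two neighbours. A Hamiltonian cycle therefore enters the rectangle in exactly the odd columns. No other set of blanks has such a large charge, so by Lemma 5 this pattern recurs after every two rows.

The pattern has one more port than it has blanks. In the row below it, exactly one segment is therefore a straight or a cap, and all others are steps. The next pattern determines this choice, so the second row is the mirror image of the first. Each pair of rows is thus an idle with at most one switch flipped.

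With no flips there are $N$ cycles, and a flip lowers their number by at most one. Conversely, one flip between each two consecutive teeth gives a single cycle. The board is therefore Hamiltonian exactly when $\ell\ge N-1$. For $\ell=N-1$, the gap has $2N-2=n/4-1$ rows, and deleting two destroys Hamiltonicity.

**Dependence on the pairs.** Define $z_0=1$ and $z_i=z_{i-1}a_iz_{i-1}$. Then $z_i$ has length $2^i-1$, and $z_i^2=1$.

Take a rectangle of width $2^{k+2}$. Put $s_i$ in column $1$ and $t_i$ in column $2^{i-1}$. Put the endpoints in distinct rows, chosen below, in the top-to-bottom order
$$s_1,\ s_2,\ t_1,\ s_3,\ t_2,\ \dots,\ s_k,\ t_{k-1},\ t_k .$$

Consider any solution, and a row with an endpoint of colour $a$ in column $x$. The segment of the endpoint contributes $a$ to exactly one of the two adjacent patterns. Every other segment contributes the same value, of length at most one, to both. Passing the row therefore multiplies the value on the left by $uau^{-1}$, where $u$ has length at most $x-1$.

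The factor at $s_i$ is $a_i$. Call the factor at $t_i$ $X_i$. It is a conjugate of $a_i$ of length at most $2^i-1$. The value is $1$ at the top and bottom of the board, so
$$X_kY_k=1,\qquad\text{where } Y_1=a_1 \text{ and } Y_{i+1}=X_ia_{i+1}Y_i .$$

We claim that $X_i=z_i$ for all $i$. Assume this for smaller indices, so that $Y_i=z_i$. Apply the homomorphism that erases $a_{i+1},\dots,a_k$. The equation shows that it sends $X_i$ to $z_i$. Since $X_i$ is no longer than $z_i$, no letter was erased, and $X_i=z_i$.

There is a gap of $2^{k-2}-1$ columns between $t_{k-1}$ and $t_k$. If we delete two of them, the same argument still gives $X_k=z_k$, but $X_k$ now has length at most $2^k-5$. So the shortened instance is unsolvable.

It remains to choose the rows so that the original instance is solvable. We prescribe $u=1$ at $s_i$ and $u=z_{i-1}$ at $t_i$. The successive values are then
$$1,\ z_1,\ a_2z_1,\ z_2,\ a_3z_2,\ \dots,\ z_k,\ 1 .$$
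Let the $j$th endpoint have colour $a$, and let $w$ be the reduced word of the value above it. The length of $w$ has the parity of $j-1$. Above the endpoint's row, use the pattern consisting of $u$, a blank, $u^{-1}$, $w$, and padding of colour $a_1$. The endpoint lies below the blank and sends its edge down.

If $j$ is odd, put a second blank in the middle of the padding, in a column that makes the charge zero, and let it step right. All remaining ports go straight. In both cases the padding has an even number of ports, so the values are as prescribed.

The patterns below an odd-numbered endpoint and above the next endpoint both have charge $\pm1$. All other patterns have charge zero, including the all-blank patterns at the top and bottom of the board. None is rigid. If the distances between the rows are large and of suitable parity, Proposition 9 supplies all the intervening fillings. The closure of the whole edge set is connected, so Lemma 4 gives a solution. ∎

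## 9 Discussion

For Hamiltonian cycles the deletion threshold is $\Theta(n)$, and on rectangles with $k$ pairs it is $2^{\Theta(k)}$. The base of the exponential lies between $2$ and $8$.

For any fixed $k$, an algorithm for solid boards that is polynomial in the area now yields one that is polynomial in the corner representation. The question in [14] about two pairs on solid grid graphs therefore has the same answer in both encodings, although we do not decide it. We also leave open whether the corner representation gives a problem in NP when $k$ is unbounded. By Theorem 3, shortening gaps to a polynomial threshold cannot prove this. A further question is whether Theorem 1 holds for polycubes.
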